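# Overfitting as Temperature in Interpolating Generators with a Wide First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generator trained on presampled latent vectors can fit its training set exactly without being forced to copy it. We determine which distribution it learns, for generators made of an overparametrized linear layer on Gaussian latents followed by a trainable invertible network. Each data point is paired with one independent latent vector. We assume that the network ranges over a finite family that approximates the target. We also assume that the sample size is large relative to the description length of this family, the data dimension, and the overfitting coefficient $\mathcal E$ of the latent covariance. We prove that a typical interpolating generator, drawn from a prior conditioned on zero training error, then samples from the data distribution *at temperature $\mathcal E$*. This gives an asymptotically exact formula for its Hellinger error and a necessary and sufficient condition for benign overfitting. Rescaling the latent at sampling time removes the leading error. With suitable autoregressive families, it attains the minimax rate for smooth positive densities. For volume-preserving networks, the minimum-norm interpolator has temperature $\mathcal E-1$, so it collapses in the regime that is benign for regression. We also give extensions, with weaker conclusions, to non-invertible networks and non-Gaussian features. No result uses a ridge penalty or a universality ansatz.

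## 1 Introduction

In supervised learning, a model can interpolate noisy data and still predict well [1, 2]. For generative models, the evidence has mostly pointed the other way. An exact minimizer of the usual empirical risk returns only training samples. For score matching, overfitting and generalization are incompatible unless the sample size is exponential in the dimension [3].

Chae, Kim and Kim [4] observed that the first obstruction disappears when the latent vectors are sampled once and then held fixed. They report encouraging experiments and prove a consistency theorem for regression on optimal transport pairs. That theorem concerns a model that is linear in its parameters and has a positive ridge penalty, so the model does not interpolate. It also rests on a Gaussian universality ansatz, which is used to treat the pairing noise as independent of the features. This leaves the following question.

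> *When a nonlinear generator exactly interpolates its training data on presampled latents, which distribution does it generate?*

We measure generalization in Hellinger distance. The empirical distribution converges to the target in Wasserstein distance, so Wasserstein consistency alone does not distinguish learning from copying. In Hellinger distance, it stays maximally far from every target with a density.

Our generators have the form $G(z)=g_\theta(Wz)$. The matrix $W$ is wide enough to interpolate. The *head* $g_\theta$ is a network of any depth, such as a normalizing flow with finite-precision weights. Both are fitted by least squares. We pair the $i$th data point with the $i$th latent vector, so inputs and labels are independent.

As a regression problem, this contains no signal. Nevertheless, the volume of weights $W$ that interpolate through a given head is essentially the likelihood of that head. Interpolation therefore learns the distribution, and to leading order the only trace of overfitting is a change in the variance fed to the head. We obtain the following results.

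- In Section 3, we describe two interpolators explicitly. The *typical* one is drawn from a prior conditioned on zero training error. The *minimum-norm* one is the ridgeless limit of weight decay.
- In Section 4, we prove the temperature law. It assumes Gaussian latents and a finite family of invertible heads that approximates the target and is small relative to the sample size. The typical interpolator has temperature $\mathcal E$, the overfitting coefficient of ridgeless regression [5]. For heads with a common Jacobian determinant, the minimum-norm interpolator has temperature $\mathcal E-1$. We deduce learning curves, sharp criteria for benign overfitting, and minimax rates for suitable autoregressive heads.
- In Section 5, we show that typical interpolation remains benign for non-invertible heads when the latent is isotropic and sufficiently high-dimensional. We also prove an asymptotic temperature law for general feature maps, under tail and delocalization conditions. It allows latent dimension of order $\log n$.

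The results concern the interpolating solutions themselves, and we make no claim about the time needed to find them. Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

## 2 Background

We write $\gamma_M=\mathcal N(0,M)$ and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The distance $H$ is a metric bounded by $1$. It does not increase under pushforwards, and it is invariant under bijections. For matrices, $\|\cdot\|$ is the operator norm. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are universal.

### 2.1 Generative modeling: Heads, codes, and temperature

The data $x_1,\dots,x_n$ are i.i.d. from $\nu$. The latents $z_1,\dots,z_n$ are i.i.d. from $\xi=\mathcal N(0,\Sigma)$ on $\mathbb R^p$, independently of the data, with $\Sigma\succ0$ and $p>n$. The latent distribution is chosen by the user, so its Gaussianity places no restriction on the data. The generator is
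$$G(z)=g_\theta(Wz),\qquad \theta\in\Theta,\quad W\in\mathbb R^{d\times p}.$$
It *interpolates* if $G(z_i)=x_i$ for all $i$. In that case the fully-discrete empirical risk of [4] is zero.

**Assumption 2.1.** The target $\nu$ has a density on an open set $\mathcal X\subset\mathbb R^d$. The set $\Theta$ is finite, and each $g_\theta:\mathbb R^d\to\mathcal X$ is a locally bi-Lipschitz homeomorphism.

A network with $w$ weights of $b$ bits each has $\log|\Theta|\le wb$.

Let $h_\theta=g_\theta^{-1}$ and $J_\theta=|\det\nabla h_\theta|$. We call $h_\theta(x_i)$ the *code* of $x_i$, and collect the codes as the rows of $U_\theta\in\mathbb R^{n\times d}$. Define
$$P_{\theta,M}=(g_\theta)_\sharp\gamma_M,\qquad P_\theta=P_{\theta,I},\qquad \varepsilon_0^2=\min_{\theta\in\Theta}\mathrm{KL}(\nu\,\|\,P_\theta).$$
As is customary for normalizing flows [6], we regard a rescaling of the base Gaussian as a change of temperature. We call $P_{\theta,\tau I}$ the model $P_\theta$ *at temperature $\tau$*.

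### 2.2 Regression: The overfitting coefficient

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\Sigma$. Define $\kappa>0$, $q$ and $\mathcal E$ by
$$\sum_j\frac{\lambda_j}{\lambda_j+\kappa}=n,\qquad q=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\kappa}\Big)^2,\qquad \mathcal E=\frac1{1-q/n}.$$
The number $\mathcal E>1$ is the overfitting coefficient of [5]. It is also the prefactor in the risk estimate (37) of [4], for scalar labels and zero ridge.

In regression, $\mathcal E-1$ approximates the excess risk of interpolating unit-variance noise. Overfitting is called benign, tempered or catastrophic when this quantity vanishes, stays of constant order, or diverges [7]. For $\Sigma=I$ we have $n\kappa=p-n$ and $\mathcal E=p/(p-n)$.

## 3 Recasting Interpolation on Presampled Latent Variables as Likelihood Inference

We start from the regularized least squares objective
$$\mathcal L_\delta(\theta,W)=\frac12\sum_{i=1}^n\|g_\theta(Wz_i)-x_i\|^2+\frac\delta2\|W\|_F^2 .$$
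There are two natural ways to pass to $\delta=0$.

**The typical interpolator.** Draw $\theta$ uniformly and give $W$ i.i.d. $\mathcal N(0,1/(n\kappa))$ entries. Then condition on interpolation, with the latents held fixed. Multiplying the prior variance by $\sigma^2$ amounts to replacing each head by $g_\theta(\sigma\,\cdot)$, so the choice of scale affects our bounds only through $\varepsilon_0$.

**The minimum-norm interpolator.** Minimize $\|W\|_F$ over all interpolating pairs $(\theta,W)$. Whenever we consider this interpolator, *we assume that $J_\theta$ does not depend on $\theta$*. This holds for volume-preserving networks, such as stacks of additive coupling layers [8].

Let $Z\in\mathbb R^{n\times p}$ have rows $z_i$. Put $K=ZZ^\top$, $Z^+=Z^\top K^{-1}$, $P_\perp=I-Z^+Z$ and $B=n\kappa K^{-1}$. Define the *interpolation volume*
$$V(\theta)=\prod_{i=1}^nJ_\theta(x_i)\cdot\exp\Big(-\frac12\operatorname{tr}U_\theta^\top BU_\theta\Big).\tag{1}$$

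**Lemma 3.1.** *Under Assumption 2.1, both interpolators $(\hat\theta,\hat W)$ satisfy*
$$\hat W^\top=Z^+U_{\hat\theta}+\sqrt{\beta/(n\kappa)}\;P_\perp\Xi,\tag{2}$$
*where $\Xi\in\mathbb R^{p\times d}$ is standard Gaussian and independent of the data, the latents and $\hat\theta$.*

1. *For the typical interpolator, $\beta=1$ and $\hat\theta$ is drawn with probability proportional to $V$. Almost surely, the law of $(\hat\theta,\hat W)$ is the limit as $\delta\to0$ of the Gibbs measure proportional to $\exp(-n\kappa\mathcal L_\delta/\delta)$.*
2. *For the minimum-norm interpolator, $\beta=0$ and $\hat\theta$ maximizes $V$.*

If $B$ were the identity, (1) would be proportional to the likelihood of the flow $P_\theta$. It includes the Jacobian term, although $\mathcal L_\delta$ contains none. When $p$ is comparable to $n$, the matrix $B$ is far from the identity. We will show that it still acts as the identity on the codes of every head.

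## 4 The Temperature Law for Interpolating Generators

### 4.1 The generated distribution

Write $\hat G(z)=g_{\hat\theta}(\hat Wz)$. Since $\xi$ is Gaussian,
$$\hat G_\sharp\xi=P_{\hat\theta,S},\qquad S=\hat W\Sigma\hat W^\top.$$
It therefore suffices to identify $P_{\hat\theta}$ and $S$.

We call a $C^1$ diffeomorphism *autoregressive* if its Jacobian is lower triangular with positive diagonal. By the *autoregressive case* we mean that all heads are autoregressive and that $\nu=(g_\circ)_\sharp\gamma_I$ for some autoregressive $g_\circ:\mathbb R^d\to\mathcal X$. The map $g_\circ$ need not belong to the family.

**Theorem 4.1 (Temperature law).** *Let Assumption 2.1 hold, put $t=d^2+\log(p|\Theta|)$, and suppose that $\mathcal E^2t\le cn$. Let $\tau=\mathcal E$ for the typical interpolator, and $\tau=\mathcal E-1$ for the minimum-norm interpolator. Then*
$$\mathbb E\Big[H^2(P_{\hat\theta},\nu)+\min\big\{1,\ \mathcal E^{-2}\|S-\tau I\|_F^2\big\}\Big]\le C\varepsilon^2,$$
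*where*
$$\varepsilon^2=\begin{cases}\varepsilon_0^2+d\sqrt{\mathcal Et/n}&\text{in general,}\\[2pt] \varepsilon_0^2+d\,\mathcal Et/n&\text{in the autoregressive case.}\end{cases}$$

Thus the head learns the target, and the interpolating layer runs the head at temperature $\tau$. The bound involves no Lipschitz constants and no moment conditions on the codes. The required sample size is polynomial in $d$, $\mathcal E$ and $\log(p|\Theta|)$.

Since $H$ is invariant under bijections, the cost of a wrong temperature depends on neither the head nor the target. Define
$$H_d(\tau)=H(\gamma_{\tau I},\gamma_I)=\bigg(1-\Big(\frac{2\sqrt\tau}{1+\tau}\Big)^{d/2}\bigg)^{1/2}.$$
We also allow the latent to be rescaled at sampling time, and write $\xi_s=\mathcal N(0,s\Sigma)$.

**Corollary 4.2 (Learning curve).** *Under the hypotheses of Theorem 4.1, for every $s>0$,*
$$\mathbb E\Big[\big(H(\hat G_\sharp\xi_s,\nu)-H_d(s\tau)\big)^2\Big]\le C(\mathcal E/\tau)^2\varepsilon^2.$$

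### 4.2 Benign overfitting and the "more is better" principle

Consider a sequence of problems indexed by $n$, in which $d,p,\Sigma,\Theta$ and $\nu$ may all vary. We call an interpolator *benign* if $H(\hat G_\sharp\xi,\nu)\to0$ in probability.

**Corollary 4.3.** *Suppose that the hypotheses of Theorem 4.1 hold and $\varepsilon\to0$.*

1. *The typical interpolator is benign if and only if $\sqrt d\,(\mathcal E-1)\to0$.*
2. *The minimum-norm interpolator is benign if and only if $\sqrt d\,(\mathcal E-2)\to0$. If $\mathcal E\to1$, then $S\to0$ and $H(\hat G_\sharp\xi,\nu)\to1$ in probability.*

For isotropic latents, the conclusions are as follows.

| Interpolator | Temperature | Benign if and only if | Leading error as $p$ grows |
|---|---|---|---|
| Typical | $p/(p-n)$ | $p/(n\sqrt d)\to\infty$ | decreases to $0$ |
| Minimum-norm | $n/(p-n)$ | $\sqrt d\,(p/n-2)\to0$ | vanishes at $p=2n$, then increases to $1$ |

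So more is better for the typical interpolator, but not for the minimum-norm one. The reason is that the codes act as pure label noise for the first layer. A regressor should suppress this noise at new inputs, which means $\tau\to0$. A generator must reproduce its variance, which means $\tau\to1$. This does not contradict the consistency theorem of [4], which uses a different pairing.

A benign interpolator also does not copy. For every set $A$, even one that depends on the training data,
$$|\hat G_\sharp\xi(A)-\nu(A)|\le\sqrt2\,H(\hat G_\sharp\xi,\nu).$$
Its reproduction rate in the sense of [4] is therefore asymptotically that of held-out data.

### 4.3 Removing tempered overfitting

The temperature depends only on $\Sigma$ and $n$, so it can be undone without data. Taking $s=1/\mathcal E$ in Corollary 4.2 shows that the typical interpolator satisfies
$$\mathbb E\,H^2(\hat G_\sharp\xi_{1/\mathcal E},\nu)\le C\varepsilon^2.$$
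The map $\hat G$ is unchanged and still interpolates. The bound covers tempered spectra, and also catastrophic spectra for which $\mathcal E$ grows slowly enough.

The resulting rate can be optimal. Fix $d$, $\alpha>1$ and $R_0>1$. Let $\mathcal F$ be the class of densities on $(0,1)^d$ that are at least $1/R_0$ and have Hölder $C^\alpha$ norm at most $R_0$. For large $R_0$, the minimax Hellinger rate over $\mathcal F$ is $r_n=n^{-\alpha/(2\alpha+d)}$ [9].

**Corollary 4.4.** *There are finite families $\Theta_n$ of autoregressive heads with the following property. For $\Sigma=I$, $2n\le p\le n^2$, all large $n$ and all $\nu\in\mathcal F$, the typical interpolator satisfies*
$$\mathbb E\,H^2(\hat G_\sharp\xi_{1-n/p},\nu)\le Cr_n^2,\qquad c\,\frac np-Cr_n\le\big(\mathbb E\,H^2(\hat G_\sharp\xi,\nu)\big)^{1/2}\le C\Big(\frac np+r_n\Big).$$
*The constants depend only on $d,\alpha,R_0$.*

With rescaling, $p=2n$ already gives the minimax rate. Without it, the rate is attained exactly when $p\gtrsim n/r_n$.

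## 5 Beyond Invertible Heads and Gaussian Features

### 5.1 Benign overfitting with arbitrary heads

Let the heads now be arbitrary Borel maps $g_\theta:\mathbb R^k\to\mathbb R^d$, with $W\in\mathbb R^{k\times p}$. Define $P_\theta$ and $\varepsilon_0$ as before. The typical interpolator is drawn from a regular conditional distribution of the prior given the outputs $(G(z_i))_i$. It is almost surely well defined when $\varepsilon_0<\infty$. The target need not have a Lebesgue density.

**Theorem 5.1.** *Let $\Theta$ be finite, $\varepsilon_0<\infty$, $\Sigma=I$ and $p>n$. The typical interpolator satisfies*
$$\mathbb E\,H^2(\hat G_\sharp\xi,\nu)\le C\Big(\varepsilon_0^2+\frac{k^2+\log|\Theta|}n+\frac{kn}p\Big).$$

### 5.2 Local temperature for general feature maps

We return to Assumption 2.1, but allow any latent distribution $\xi$ and any feature map $\psi\in L^2(\xi;\mathbb R^p)$. The generator is $G(z)=g_\theta(W\psi(z)+b)$, where the bias $b$ is unpenalized and has a flat prior.

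Fix latents, independently of the data, such that the vectors $\psi(z_i)$ are affinely independent. After absorbing a constant into $b$, we may assume that $\sum_i\psi(z_i)=0$. Let $\Psi$ have rows $\psi(z_i)$, and set
$$K=\Psi\Psi^\top,\qquad P_\perp=I-\Psi^+\Psi,\qquad\sigma^2=\operatorname{tr}(K^+)/n,\qquad B=K^+/\sigma^2,$$
where $^+$ denotes the pseudoinverse. The entries of $W$ have prior variance $\sigma^2$. With $\beta$ as in Lemma 3.1, define
$$a(z)=\tfrac1n\mathbf 1+(\Psi^+)^\top\psi(z),\qquad v(z)=\big(a(z),\ \sqrt\beta\,\sigma P_\perp\psi(z)\big),\qquad\Omega=\mathbb E_{z\sim\xi}\,v(z)v(z)^\top.$$
The *local temperature* is $\tau(z)=\|v(z)\|^2$. None of these quantities involves the data.

Write $\hat u(z)=\hat W\psi(z)+\hat b$ and $m_\theta=\mathbb E_\nu h_\theta(x)$.

**Theorem 5.2.** *Let Assumption 2.1 hold, with $d$ fixed, $n\to\infty$ and $\varepsilon_0\to0$. Suppose that the coordinates of $h_\theta(x)-m_\theta$ are sub-Gaussian under $\nu$, uniformly in $\theta$ and $n$. Suppose also that*
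$$\operatorname{tr}\Omega=O(1),\qquad\big(\|B\|/n+\|\Omega\|\big)\log(n|\Theta|)\to0.\tag{3}$$
*Then both interpolators satisfy, in probability,*
$$H\big((g_{\hat\theta})_\sharp\mathcal N(m_{\hat\theta},I),\nu\big)\to0,\qquad\mathcal W_1\Big(\hat u_\sharp\xi,\ \int\mathcal N\big(m_{\hat\theta},\tau(z)I\big)\,d\xi(z)\Big)\to0.$$

**Example 5.3.** Let $\xi=\mathcal N(0,I_m)$ with $m\ge3\log n$. Use the random Fourier features $\sqrt{2/p}\,(\cos\omega_j^\top z,\sin\omega_j^\top z)_{j\le p/2}$, with i.i.d. $\omega_j\sim\mathcal N(0,I_m)$ and $p/n^2\to\infty$. If $\log|\Theta|=o(n)$, then in probability (3) holds and $\tau(\cdot)\to\beta$ in $L^1(\xi)$.

If the other hypotheses of Theorem 5.2 hold and the heads are uniformly Lipschitz, the typical interpolator therefore satisfies $\mathcal W_1(\hat G_\sharp\xi,\nu)\to0$ in probability.

## 6 Conclusion

For generators with a wide first layer and an invertible head of moderate complexity, exact interpolation of independently paired latents performs likelihood inference. The overfitting coefficient of regression reappears as a sampling temperature. It decides whether overfitting is benign, and its effect can be removed by rescaling the latent.

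Our analysis places all overparametrization in the first layer and uses a finite family of heads. It does not cover training dynamics or the all-pairs flow matching objective used in the experiments of [4]. For non-invertible heads, the regime $p\asymp n$ remains open.

## A Further Related Work

### A.1 Interpolation in generative models

Pairing data with independent fixed latents is the *pseudo-supervision* of Luzi, Dar and Baraniuk [10], which together with [4] is the closest precedent. They observe double descent in the latent dimension, mainly for linear generators. They do not give a consistency theorem for nonlinear generators.

Urfin et al. [11] compute denoising losses for random features with a fixed number of noise draws per data point. They find that overfitting becomes malign as this number grows. Latourelle-Vigeant et al. [12] identify the output of lazy diffusion models with $n\asymp d$ up to the onset of overfitting, and it is Gaussian. Our results concern exact interpolators that learn non-Gaussian targets. They are compatible with [3], whose objective averages over all noise vectors.

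### A.2 Sources of the ideas

Typical interpolators have been studied in classification [13], where label noise leads to tempered overfitting [14]. Integrating or optimizing one code per data point goes back to density networks [15] and generative latent optimization [16]. Taniguchi et al. [17] use a wide linear encoder layer to sample such codes. In those models, the code distribution used for generation is specified or fitted separately. Here it is produced by the interpolating layer itself, which is the source of the temperature.

Deterministic equivalents like those in Lemma D.1 are known [2, 5, 18], and we include a direct proof of the version we need. The first step of Lemma D.3 is the classical argument of [19]. Lemma D.4 is a transport form of Maurey's property $(\tau)$ for the Gaussian measure [20].

## B Standard Tools

Below, $\zeta$ and $\chi$ are independent standard Gaussian vectors, and $Y$ is a standard Gaussian matrix.

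**(F1) Quadratic forms** [21, 22]. For $A\succeq0$, with probability at least $1-2e^{-x}$,
$$|\zeta^\top A\zeta-\operatorname{tr}A|\le2\sqrt{x\|A\|\operatorname{tr}A}+2x\|A\|.$$
Let $u$ have independent centered entries of sub-Gaussian norm at most $L$, and let $A$ be symmetric. With the same probability, the Hanson–Wright inequality gives
$$|u^\top Au-\mathbb Eu^\top Au|\le CL^2(\|A\|_F\sqrt x+\|A\|x).$$

**(F2) Gaussian concentration** [22]. A $1$-Lipschitz function of $\zeta$ is within $s$ of its mean with probability at least $1-2e^{-cs^2}$. With the same probability, $\big|\|A\zeta\|-\|A\|_F\big|\le s$ whenever $\|A\|\le1$. The singular values of $Y\in\mathbb R^{a\times b}$, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$.

**(F3) Nets** [22]. The unit sphere of $\mathbb R^k$ has an $r$-net of size at most $(1+2/r)^k$. For symmetric $A$, the norm $\|A\|$ is at most twice the maximum of $|u^\top Au|$ over a $1/4$-net.

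**(F4) Gordon's inequality** [23]. For compact sets $S_1,S_2$ and any real $r$,
$$\mathbb P\Big(\min_{u\in S_1}\max_{v\in S_2}u^\top Yv<r\Big)\le2\,\mathbb P\Big(\min_{u\in S_1}\max_{v\in S_2}\big(\|v\|\zeta^\top u+\|u\|\chi^\top v\big)\le r\Big).$$

**(F5) Positive part of a log-likelihood ratio.** For probability measures $P\ll Q$,
$$\mathbb E_P\big(\log\tfrac{dP}{dQ}\big)_+\le\mathrm{KL}(P\|Q)+1.$$
Indeed, the negative part is at most $(dP/dQ)^{-1}$, whose mean under $P$ is at most $1$.

## C Missing Details for Section 3

*Proof of Lemma 3.1.* Interpolation is equivalent to $ZW^\top=U_\theta$.

Under the prior, $U=ZW^\top$ and $P_\perp W^\top$ are independent, and the columns of $U$ are i.i.d. $\mathcal N(0,B^{-1})$. Given $\theta$, the outputs $y=(G(z_i))_i$ have a density $F_\theta$. By change of variables, its value at the data $x=(x_i)_i$ is $V(\theta)$ times a factor that does not depend on $\theta$. Bayes' rule gives the law of $\hat\theta$. The conditioning does not affect $P_\perp W^\top$, which gives (2).

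The Gibbs measure is the prior reweighted by the Gaussian density of $y-x$ with covariance $\delta I/(n\kappa)$. The resulting mass of $\theta$ is a Gaussian mollification of $F_\theta$ evaluated at $x$. It tends to $F_\theta(x)>0$ for almost every $x$. For each $r>0$, the mass of $\{\|y-x\|>r\}$ tends to zero. Since $h_\theta$ is continuous, the claimed limit follows.

Finally, for fixed $\theta$ the smallest interpolating matrix is $W^\top=Z^+U_\theta$. Its squared norm is $\operatorname{tr}U_\theta^\top K^{-1}U_\theta$. When $J_\theta$ does not depend on $\theta$, minimizing this norm is the same as maximizing $V$. ∎

## D Missing Details for Section 4

Rotate the latents so that $\Sigma$ is diagonal. Replacing $(z,W)$ by $(z/\sqrt\kappa,\sqrt\kappa W)$, we may also assume that $\kappa=1$. Set
$$L=\Sigma(I+\Sigma)^{-1},\qquad N=n-q=n/\mathcal E,\qquad\eta=\sqrt{t/N}=\sqrt{\mathcal Et/n}.$$
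Then $\operatorname{tr}L=n$, $\operatorname{tr}L^2=q$ and $\operatorname{tr}L(I-L)=N$. The hypothesis $\mathcal E^2t\le cn$ makes $\eta$ small. Throughout this appendix, *with high probability* means with probability at least $1-C/n$.

### D.1 Estimates on the presampled latents

Besides $B=nK^{-1}$, we need
$$Q=(Z^+)^\top\Sigma Z^+,\qquad R=P_\perp\Sigma P_\perp/n.$$

**Lemma D.1.** *With high probability,*
$$\|B\|\le C\mathcal E,\qquad\|Q\|\le C\mathcal E^2/n,\qquad\|R\|\le C\mathcal E/n,$$
$$\operatorname{tr}B=n(1+O(\eta)),\qquad\operatorname{tr}Q=(\mathcal E-1)(1+O(\eta)),\qquad\operatorname{tr}R=1+O(\eta).$$

*Proof.* Write $Z=Y\Sigma^{1/2}$, where $Y$ has standard Gaussian columns $y_j$. Let $K_j=K-\lambda_jy_jy_j^\top$.

*Step 1: smallest eigenvalues.* Fix $j$, and let $L'$ be $L$ with its $j$th diagonal entry set to zero. Put $s=N/(40\sqrt n)$. Then $s\le\sqrt N$, and $s^2=n/(1600\mathcal E^2)$ is at least a large multiple of $t$.

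Note that $\Sigma^{-1}L^2=L(I-L)$. By (F2), the vectors $\zeta\in\mathbb R^n$ and $\chi\in\mathbb R^p$ satisfy, with probability at least $1-Ce^{-2t}$,
$$\big|\|\zeta\|-\sqrt n\big|\le s,\qquad\chi^\top L'\chi\ge(\sqrt n-s)^2,\qquad\|L\chi\|\le\sqrt q+s,\qquad\|\Sigma^{-1/2}L\chi\|\le2\sqrt N.\tag{4}$$

Apply (F4) with $S_1$ the unit sphere and $S_2=\{\Sigma^{1/2}w:\|w\|\le1,\ w_j=0\}$. The min–max on the left is $\lambda_{\min}(K_j)^{1/2}$. On the right, choose $v=L'\chi/\|\Sigma^{-1/2}L'\chi\|$. Since $\sqrt n-\sqrt q\ge N/(2\sqrt n)$, the bounds (4) give a value of at least
$$\frac{(\sqrt n-s)^2-(\sqrt n+s)(\sqrt q+s)}{2\sqrt N}\ge\frac{N/2-4s\sqrt n}{2\sqrt N}=\frac{\sqrt N}5.$$
A union bound over $j$ shows that, with high probability,
$$\|K^{-1}\|\le\|K_j^{-1}\|\le36/N\quad\text{for all }j.\tag{5}$$
This bounds $\|B\|$.

*Step 2: the other two norms.* Let
$$\mathcal T=\big\{v:\|v\|=1,\ \|\Sigma^{-1/2}v\|\le1/(10\sqrt{\mathcal E})\big\}.$$
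We have $\chi^\top v=(L\chi)^\top v+(\Sigma^{-1/2}L\chi)^\top\Sigma^{-1/2}v$. Hence, on (4), every $v\in\mathcal T$ satisfies
$$\|\zeta\|+\chi^\top v\ge\sqrt n-\sqrt q-2s-\frac{N}{5\sqrt n}\ge\frac{\sqrt n}{4\mathcal E}.$$
By (F4) applied to $Y^\top$, with high probability $\|Yv\|\ge\sqrt n/(5\mathcal E)$ for all $v\in\mathcal T$. For $w\ne0$, the vector $\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$ either lies in $\mathcal T$ or does not. In both cases,
$$\|\Sigma^{1/2}w\|\le10\sqrt{\mathcal E}\,\|w\|+5\mathcal E\|Zw\|/\sqrt n.$$
Taking $w\in\ker Z$ bounds $\|R\|$. Taking $w=Z^+u$ and using (5) bounds $\|Q\|$.

*Step 3: traces.* Define
$$m=\operatorname{tr}K^{-1},\qquad m_j=y_j^\top K_j^{-1}y_j,\qquad m'=N\operatorname{tr}K^{-2},\qquad m_j'=Ny_j^\top K_j^{-2}y_j.$$
Eigenvalue interlacing gives $0\le\operatorname{tr}K_j^{-k}-\operatorname{tr}K^{-k}\le\|K_j^{-1}\|^k$ for $k=1,2$. Since $y_j$ is independent of $K_j$, (F1) and (5) show that, with high probability, for all $j$,
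$$|m_j-m|\le C(\eta\sqrt m+\eta^2),\qquad|m_j'-m'|\le C(\eta\sqrt{m'}+\eta^2).\tag{6}$$

The Sherman–Morrison formula reads $K^{-1}y_j=K_j^{-1}y_j/(1+\lambda_jm_j)$. It gives
$$\sum_j\frac{\lambda_jm_j}{1+\lambda_jm_j}=\operatorname{tr}(K^{-1}K)=n=\sum_j\frac{\lambda_j}{1+\lambda_j}.$$
Thus $\min_jm_j\le1\le\max_jm_j$. By (6), $m$ and all the $m_j$ equal $1+O(\eta)$. In particular, $1+\lambda_jm_j=(1+\lambda_j)(1+O(\eta))$.

Next,
$$m=\operatorname{tr}(K^{-2}K)=\frac1N\sum_j\frac{\lambda_jm_j'}{(1+\lambda_jm_j)^2}=(1+O(\eta))\sum_j\frac{L_{jj}(1-L_{jj})}N\,m_j'.$$
The last sum is a weighted average of the $m_j'$. By (6), $m'$ and all the $m_j'$ therefore equal $1+O(\eta)$. Finally,
$$\operatorname{tr}Q=\frac1N\sum_j\frac{\lambda_j^2m_j'}{(1+\lambda_jm_j)^2}=(1+O(\eta))\frac qN,\qquad\operatorname{tr}R=\frac1n\sum_j\frac{\lambda_j}{1+\lambda_jm_j}=1+O(\eta),$$
and $q/N=\mathcal E-1$. ∎

The next lemma is where the independence of the pairing is used.

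**Lemma D.2.** *Let $(E_\theta)_{\theta\in\Theta}$ be subspaces of $\mathbb R^n$ of dimension at most $2d$, independent of $Z$. With high probability, for all $\theta$ and all $u,v\in E_\theta$,*
$$|u^\top(B-I)v|\le C\eta\|u\|\|v\|,\qquad|u^\top(nQ-(\mathcal E-1)I)v|\le C\mathcal E\eta\|u\|\|v\|.$$

*Proof.* Let $O$ be an independent Haar orthogonal matrix. Then $OZ$ has the same law as $Z$. This substitution replaces $(B,Q)$ by $(OBO^\top,OQO^\top)$.

Condition on the subspaces and on a matrix $Z$ satisfying Lemma D.1. For a fixed unit vector $u$, the vector $O^\top u$ has the law of $\zeta/\|\zeta\|$. By (F1) with $x=10t$, outside an event of probability $6e^{-10t}$,
$$\|\zeta\|^2=n(1+O(\eta)),\qquad\zeta^\top B\zeta=n(1+O(\eta)),\qquad\zeta^\top Q\zeta=\mathcal E-1+O(\mathcal E\eta).$$
Take a union bound over $1/4$-nets of the unit spheres of the $E_\theta$, which contain at most $9^{2d}|\Theta|$ points in total. Then apply (F3) to the compressions of the two matrices to each $E_\theta$. ∎

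### D.2 Estimates on the data

Let $f_\nu$, $f_\theta$ and $f_{\theta,M}$ be the densities of $\nu$, $P_\theta$ and $P_{\theta,M}$. Define
$$\ell(\theta)=\frac1n\sum_i\log\frac{f_\nu(x_i)}{f_\theta(x_i)},\qquad M_\theta=\frac1nU_\theta^\top U_\theta,\qquad\mu_\theta=\|M_\theta-I\|_F.$$
The codes of a poor head may be heavy-tailed, so $M_\theta$ need not concentrate. We control it through the likelihood instead.

**Lemma D.3.** *For any $t\ge d^2+\log(n|\Theta|)$, with high probability every $\theta$ satisfies*
$$H^2(P_\theta,\nu)+\tfrac1{128}\min\{\mu_\theta,\mu_\theta^2\}\le\ell(\theta)+Ct/n.$$

*Proof.* For any density $f$, we have $\mathbb E\prod_i(f/f_\nu)^{1/2}(x_i)\le e^{-nH^2(f,\nu)}$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\frac1n\sum_i\log\frac{f_\nu(x_i)}{f(x_i)}\ge2H^2(f,\nu)-\frac{2x}n.\tag{7}$$
We apply this with $x=Ct$ to every $f_\theta$, and to every $f_{\theta,M}$ with $M^{-1}=I-rF$. Here $r$ ranges over the powers of two in $[1/(8n),1/2]$, and $F$ ranges over a $1/2$-net of the symmetric matrices of unit Frobenius norm. The net has at most $5^{d^2}$ elements, so a union bound applies.

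For $f=f_\theta$, inequality (7) gives $\ell(\theta)\ge2H^2(P_\theta,\nu)-Ct/n$. This proves the lemma when $\mu_\theta<1/n$.

Otherwise, choose $F$ with $\operatorname{tr}F(M_\theta-I)\ge\mu_\theta/2$, and choose $r$ between $\min\{\mu_\theta,1\}/8$ and $\min\{\mu_\theta,1\}/4$. Using $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, we get
$$\frac1n\sum_i\log\frac{f_{\theta,M}(x_i)}{f_\theta(x_i)}=\frac12\log\det(I-rF)+\frac r2\operatorname{tr}FM_\theta\ge\frac{r\mu_\theta}4-\frac{r^2}2\ge\frac{\min\{\mu_\theta,\mu_\theta^2\}}{64}.$$
Adding (7) for $f=f_{\theta,M}$ gives $\ell(\theta)\ge\min\{\mu_\theta,\mu_\theta^2\}/64-Ct/n$. Averaging the two lower bounds on $\ell(\theta)$ completes the proof. ∎

In the autoregressive case, let $h_\circ=g_\circ^{-1}$, and let $U_\circ$ have rows $h_\circ(x_i)$. This is a standard Gaussian matrix. Put $e_\theta^2=\|U_\theta-U_\circ\|_F^2/n$.

**Lemma D.4.** *In the autoregressive case, with high probability $e_\theta^2/4\le\ell(\theta)+2t/n$ for all $\theta$.*

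*Proof.* Let $\varphi$ be the density of $\gamma_I$, and let $T=h_\theta\circ g_\circ$. The Jacobian of $T$ is lower triangular with positive diagonal. Hence $\bar T=(\mathrm{id}+T)/2$ is injective, and $\sqrt{\det\nabla T}\le\det\nabla\bar T$ by the AM–GM inequality.

We also have $\sqrt{\varphi(u)\varphi(w)}\,e^{\|u-w\|^2/8}=\varphi(\frac{u+w}2)$. Therefore
$$\mathbb E_\nu\Big[\sqrt{f_\theta/f_\nu}\;e^{\|h_\theta-h_\circ\|^2/8}\Big]=\int\varphi(\bar T(u))\sqrt{\det\nabla T(u)}\,du\le\int\varphi(\bar T)\det\nabla\bar T\le1.$$
By independence, $\mathbb E\exp(ne_\theta^2/8-n\ell(\theta)/2)\le1$. Markov's inequality and a union bound over $\Theta$ give the claim. ∎

### D.3 Proof of Theorem 4.1

The quantity inside the expectation is at most $2$. We may therefore assume that $\varepsilon_0<\infty$ and $d\eta^2\le c$, and we may discard events of probability $C/n$.

Let $E_\theta$ be the span of the columns of $U_\theta$, together with those of $U_\circ$ in the autoregressive case. These subspaces depend only on the data, so Lemma D.2 applies. We work on the events of the preceding lemmas.

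*Step 1: the volume is close to the likelihood.* By (1),
$$-\tfrac1n\log V(\theta)=\ell(\theta)+\Delta(\theta)+\text{const},\qquad\Delta(\theta)=\tfrac1{2n}\operatorname{tr}U_\theta^\top(B-I)U_\theta-\Delta_\circ,$$
where the constant does not depend on $\theta$. We take $\Delta_\circ=0$ in general, and $\Delta_\circ=\frac1{2n}\operatorname{tr}U_\circ^\top(B-I)U_\circ$ in the autoregressive case. We claim that
$$|\Delta(\theta)|\le\tfrac12\ell(\theta)+\rho\quad\text{for all }\theta,\tag{8}$$
where $\rho=Cd\eta$ in general, and $\rho=C\eta^2(1+\|U_\circ\|_F^2/n)$ in the autoregressive case.

In general, Lemma D.2 and $d\eta^2\le c$ give
$$|\Delta(\theta)|\le C\eta\operatorname{tr}M_\theta\le C\eta(d+\sqrt d\,\mu_\theta)\le Cd\eta+\tfrac1{256}\min\{\mu_\theta,\mu_\theta^2\}.$$
Since $t/n\le\eta^2$, Lemma D.3 yields (8).

In the autoregressive case, $\Delta(\theta)=\frac1{2n}\operatorname{tr}(U_\theta-U_\circ)^\top(B-I)(U_\theta+U_\circ)$. Lemma D.2 gives
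$$|\Delta(\theta)|\le C\eta\,e_\theta\big(e_\theta+2\|U_\circ\|_F/\sqrt n\big)\le e_\theta^2/8+C\eta^2\|U_\circ\|_F^2/n,$$
and Lemma D.4 yields (8).

*Step 2: the head learns the target.* By Lemma 3.1, both interpolators satisfy $V(\hat\theta)\ge e^{-t}\max_\theta V(\theta)$ with probability at least $1-|\Theta|e^{-t}\ge1-1/n$. Let $\theta^*$ attain $\varepsilon_0^2$. Applying (8) at $\hat\theta$ and at $\theta^*$ gives
$$\ell(\hat\theta)\le3\ell(\theta^*)+4\rho+2t/n.$$
By (F5), $\mathbb E\,\ell(\theta^*)_+\le\varepsilon_0^2+1/n$. Also $\mathbb E\|U_\circ\|_F^2=nd$, so $\mathbb E\rho\le C\varepsilon^2$ in both cases. Lemma D.3 now gives
$$\mathbb E\big[H^2(P_{\hat\theta},\nu)+\min\{1,\mu_{\hat\theta}^2\}\big]\le C\varepsilon^2.\tag{9}$$

*Step 3: the temperature.* Write $U=U_{\hat\theta}$. By (2),
$$S=U^\top QU+\sqrt\beta\,(F+F^\top)+\beta\,\Xi^\top R\,\Xi,\qquad F=n^{-1/2}U^\top(Z^+)^\top\Sigma P_\perp\Xi.$$
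Suppose that $\mu_{\hat\theta}\le1$, so that $\|M_{\hat\theta}\|\le2$. Lemma D.2 gives
$$\|U^\top QU-(\mathcal E-1)M_{\hat\theta}\|\le C\mathcal E\eta.$$

Condition on everything except $\Xi$, and fix a unit vector $v\in\mathbb R^d$. The variable $v^\top Fv$ is a centered Gaussian with variance at most $\|R\|\,v^\top U^\top QUv\le C\mathcal E^2/n$. By (F1) and Lemma D.1, $v^\top\Xi^\top R\,\Xi v=1+O(\eta)$ with probability at least $1-2e^{-10t}$. A $1/4$-net then shows that, with high probability,
$$\|F+F^\top\|\le C\sqrt{\mathcal E}\,\eta,\qquad\|\Xi^\top R\,\Xi-I\|\le C\eta.$$

Since $\tau=\mathcal E-1+\beta$, we obtain
$$\|S-\tau I\|_F\le\mathcal E\big(\mu_{\hat\theta}+C\sqrt d\,\eta\big).$$
Hence $\min\{1,\mathcal E^{-2}\|S-\tau I\|_F^2\}\le2\min\{1,\mu_{\hat\theta}^2\}+Cd\eta^2$. This last inequality also holds trivially when $\mu_{\hat\theta}>1$. Together with (9), it proves the theorem. ∎

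### D.4 Proofs of the corollaries

For every $M\succeq0$,
$$H(\gamma_M,\gamma_I)\le\min\{1,\ 2\|M-I\|_F\}.\tag{10}$$
This is trivial when $\|M-I\|_F\ge1/2$. Otherwise it follows from
$$2H^2\le\mathrm{KL}=\tfrac12(\operatorname{tr}M-d-\log\det M)\le\tfrac12\|M-I\|_F^2.$$

*Proof of Corollary 4.2.* We have $\hat G_\sharp\xi_s=P_{\hat\theta,sS}$ and $H(P_{\hat\theta,s\tau I},P_{\hat\theta})=H_d(s\tau)$. The triangle inequality and invariance under bijections give
$$\big|H(\hat G_\sharp\xi_s,\nu)-H_d(s\tau)\big|\le H(\gamma_{S/\tau},\gamma_I)+H(P_{\hat\theta},\nu).$$
Now apply (10) and Theorem 4.1. ∎

*Proof of Corollary 4.3.* By its formula, $H_d(\tau)\to0$ if and only if $d(\tau-1)^2\to0$. Corollary 4.2 therefore proves the first statement. It also proves the criterion in the second along subsequences with $\tau\ge1/2$, where $\mathcal E/\tau\le3$.

Along subsequences with $\tau<1/2$, Theorem 4.1 gives
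$$\|S-\tau I\|\to0,\qquad H(\hat G_\sharp\xi,\nu)-H(\gamma_S,\gamma_I)\to0$$
in probability. Projecting onto the first coordinate gives $H(\gamma_S,\gamma_I)\ge H_1(S_{11})$. This stays away from zero, and it tends to $1$ if $\tau\to0$. ∎

*Proof of Corollary 4.4.* For $f\in\mathcal F$, define $h_f$ to have $k$th coordinate $\Phi^{-1}(F_k(x_k\mid x_1,\dots,x_{k-1}))$. Here $F_k$ is the conditional distribution function under $f$, and $\Phi$ is the standard normal distribution function. This is the Knothe–Rosenblatt map. Since $f$ is $C^1$ up to the boundary and bounded below, $h_f$ is an autoregressive diffeomorphism onto $\mathbb R^d$, and it sends $f$ to $\gamma_I$.

By the classical entropy bound for Hölder balls (see [9]), $\mathcal F$ contains an $r_n$-net in the uniform norm of log-cardinality at most $Cr_n^{-d/\alpha}=Cnr_n^2$. Take as heads the maps $h_f^{-1}$ for $f$ in this net. Bounding KL by the $\chi^2$ divergence gives $\varepsilon_0^2\le R_0r_n^2$.

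We are in the autoregressive case, with $\mathcal E\le2$ and $t\le Cnr_n^2=o(n)$. Hence $\varepsilon\le Cr_n$. Apply Corollary 4.2 with $s=1-n/p$ and with $s=1$, noting that $H_d(p/(p-n))\asymp n/p$ for fixed $d$. ∎

## E Missing Details for Section 5

### E.1 Proof of Theorem 5.1

Let $s_0=k^2+\log|\Theta|+C_1kn^2/p$, with $C_1$ a large constant. We may assume that $s_0\le cn$, since otherwise the bound is trivial.

By (F2), with probability at least $1-2e^{-n/2}$, the matrix $B=(p-n)K^{-1}$ satisfies $\|B-I\|\le C\sqrt{n/p}\le1/4$. Condition on such latents.

*Step 1: comparison with independent codes.* Let $\Gamma$ be the prior law of $U=ZW^\top$, and let $\Gamma_0$ be the standard Gaussian law on $\mathbb R^{n\times k}$. If $b_j$ are the eigenvalues of $B$, then
$$\int\Big(\frac{d\Gamma}{d\Gamma_0}\Big)^2d\Gamma_0=\prod_j\Big(\frac{b_j^2}{2b_j-1}\Big)^{k/2},\qquad\int\Big(\frac{d\Gamma_0}{d\Gamma}\Big)^2d\Gamma=\prod_j\big(b_j(2-b_j)\big)^{-k/2}.$$
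Both are at most $e^{k\|B-I\|_F^2}\le e^{s_0}$. By the Cauchy–Schwarz inequality, every event $A$ satisfies
$$\Gamma(A)^2\le e^{s_0}\Gamma_0(A),\qquad\Gamma_0(A)^2\le e^{s_0}\Gamma(A).\tag{11}$$

Let $\Lambda_\theta$ be the prior law of the outputs $y=(G(z_i))_i$ given $\theta$, and let $\Lambda$ be the average of the $\Lambda_\theta$. The measures $\Lambda_\theta$ and $P_\theta^n$ are the images of $\Gamma$ and $\Gamma_0$ under the same map, so they also satisfy (11).

For $\theta^*$ attaining $\varepsilon_0^2$, we get $\nu^n\ll P_{\theta^*}^n\ll\Lambda$. The interpolator is therefore well defined. Moreover, the joint law of $(\hat\theta,\hat U,x)$, with $\hat U=Z\hat W^\top$, has density $(d\nu^n/d\Lambda)(y)$ with respect to the prior law of $(\theta,U,y)$.

*Step 2: change of measure.* Fix $s\ge s_0$, and define
$$A_s=\Big\{\frac{d\nu^n}{d\Lambda}>e^{6s}\Big\},\qquad\pi(s)=\nu^n\Big(\log\frac{d\nu^n}{dP_{\theta^*}^n}>s\Big).$$
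We have $\Lambda(A_s)\le e^{-6s}$, so $\Lambda_{\theta^*}(A_s)\le e^{-5s}$. By (11), $P^n_{\theta^*}(A_s)\le e^{-2s}$, and hence $\nu^n(A_s)\le\pi(s)+e^{-s}$.

Consequently, an event of prior probability $O(e^{-7s})$ has probability at most $\pi(s)+O(e^{-s})$ for the interpolator. Also, (F5) gives $\int_0^\infty\pi(s)\,ds\le n\varepsilon_0^2+1$.

*Step 3: the head.* Call $\theta$ *bad* if $nH^2(P_\theta,\nu)>15s$. For each bad $\theta$, the likelihood ratio test gives a set $T_\theta$ with
$$\nu^n(T_\theta^c)+P_\theta^n(T_\theta)\le(1-H^2(P_\theta,\nu))^n\le e^{-15s}.$$
The data lie in all these sets with probability at least $1-e^{-s}$. By (11), the event $\{\theta\text{ is bad},\ y\in T_\theta\}$ has prior probability at most $e^{-7s}$.

By Step 2, $\hat\theta$ is bad with probability at most $\pi(s)+O(e^{-s})$. Integrating over $s\ge s_0$ gives
$$\mathbb EH^2(P_{\hat\theta},\nu)\le C(\varepsilon_0^2+s_0/n).$$

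*Step 4: the covariance.* By (F2) and (11), the event $\{\|U\|>C\sqrt n\}$ has prior probability $O(e^{-7n})$. Step 2 with $s=n$ shows that $\|\hat U\|\le C\sqrt n$ outside an event of probability $\varepsilon_0^2+C/n$.

Since $\Sigma=I$,
$$S=\hat W\hat W^\top=\hat U^\top K^{-1}\hat U+\Xi^\top P_\perp\Xi/(p-n).$$
Outside that event, the first term has squared Frobenius norm at most $Ck(n/p)^2$. The second term is a normalized Wishart matrix, whose mean squared Frobenius distance from $I$ is $k(k+1)/(p-n)$. The theorem follows from (10) and
$$H(\hat G_\sharp\xi,\nu)\le H(\gamma_S,\gamma_I)+H(P_{\hat\theta},\nu).\qquad∎$$

### E.2 Proof of Theorem 5.2

Under the prior, the centered code matrix is $\Psi W^\top$, and the mean code is $b$, which is flat. The code matrix thus has improper density proportional to $\exp(-\frac12\operatorname{tr}U^\top BU)$. As in Lemma 3.1, $\hat\theta$ is drawn proportionally to (1) or maximizes it, and
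$$\hat u(z)=U_{\hat\theta}^\top a(z)+\sqrt\beta\,\sigma\,\Xi^\top P_\perp\psi(z).$$

We have $B\mathbf 1=0$ and $\mathbf 1^\top a(z)=1$. Replacing each $g_\theta$ by $g_\theta(m_\theta+\cdot)$ therefore leaves $V$ and $\hat G$ unchanged. It also lowers $\mathrm{KL}(\nu\|P_\theta)$ by $\|m_\theta\|^2/2$. So we may assume that all $m_\theta=0$. Put $t=d^2+\log(n|\Theta|)$. Since $\|B\|\ge1$, condition (3) gives $t/n\to0$.

*Step 1: the head.* Each column of $U_\theta$ has i.i.d. centered sub-Gaussian entries. We also have
$$\operatorname{tr}(B-I)=0,\qquad\|B-I\|_F^2\le n\|B\|,\qquad\|B-I\|\le\|B\|.$$
The Hanson–Wright inequality, a union bound and (3) give
$$\max_\theta\tfrac1n\big|\operatorname{tr}U_\theta^\top(B-I)U_\theta\big|=o_{\mathbb P}(1).$$
It follows that $\ell(\hat\theta)\le\ell(\theta^*)+o_{\mathbb P}(1)$. By (F5) and Lemma D.3, $H(P_{\hat\theta},\nu)\to0$, which is the first claim.

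Let $\nu_\theta=(h_\theta)_\sharp\nu$. Then $H(\nu_{\hat\theta},\gamma_I)\to0$. The fourth moments of the $\nu_\theta$ are uniformly bounded, so a maximal coupling gives $\mathcal W_2(\nu_{\hat\theta},\gamma_I)\to0$.

*Step 2: replacing the codes by Gaussians.* For each $\theta$, couple the rows of $U_\theta$ optimally with standard Gaussian rows, independently across rows and independently of $\Xi$. Call the resulting matrix $\tilde U_\theta$. Let $Y_\theta$ be the standard Gaussian matrix obtained by stacking $\tilde U_\theta$ on $\Xi$, and set $F_\theta(z)=Y_\theta^\top v(z)$.

The columns of $U_\theta-\tilde U_\theta$ have i.i.d. centered sub-Gaussian entries, and $\mathbb E_z\,a(z)a(z)^\top$ is a principal submatrix of $\Omega$. The Hanson–Wright inequality and (3) give, uniformly in $\theta$,
$$\mathbb E_z\|(U_\theta-\tilde U_\theta)^\top a(z)\|^2\le\operatorname{tr}\Omega\cdot\mathcal W_2^2(\nu_\theta,\gamma_I)+o_{\mathbb P}(1).$$
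Hence $\|\hat u-F_{\hat\theta}\|_{L^2(\xi)}\to0$ in probability.

*Step 3: the law of a fresh code.* Fix $\omega\in\mathbb R^d$. As a function of $Y_\theta$, the quantity $\mathbb E_ze^{i\omega^\top F_\theta(z)}$ is Lipschitz with constant $\|\omega\|\|\Omega\|^{1/2}$. Its mean is $\mathbb E_ze^{-\tau(z)\|\omega\|^2/2}$, which is the characteristic function of the claimed mixture. By (F2) and (3), the difference tends to zero in probability, uniformly in $\theta$. By (F1),
$$\max_\theta\mathbb E_z\|F_\theta(z)\|^2\le d\operatorname{tr}\Omega+o_{\mathbb P}(1).$$

Every subsequence has a further subsequence along which these statements hold almost surely for all rational $\omega$. Along it, $(F_{\hat\theta})_\sharp\xi$ and the mixture have bounded second moments, and their weak limits along any common subsequence coincide. Their $\mathcal W_1$ distance therefore tends to zero. Together with Step 2, this proves the second claim. ∎

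### E.3 Verification of Example 5.3

Let $\psi_0$ denote the uncentered features, which have unit norm. For independent $z,z'\sim\xi$, averaging also over the frequencies gives
$$\mathbb E\langle\psi_0(z),\psi_0(z')\rangle^2\le\mathbb Ee^{-\|z-z'\|^2}+2/p=5^{-m/2}+2/p=o(n^{-2}).$$
Let $K_0$ be the Gram matrix of $\psi_0$ on the presampled latents, and let $k_0(z)=(\langle\psi_0(z_i),\psi_0(z)\rangle)_i$. Markov's inequality gives
$$\|K_0-I\|_F=o_{\mathbb P}(1),\qquad\mathbb E_z\|k_0(z)\|^2=o_{\mathbb P}(1/n),\qquad\|\mathbb E_z\psi_0\psi_0^\top\|_F=o_{\mathbb P}(1/n).$$

Put $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Then $K=\Pi K_0\Pi$ has rank $n-1$ with probability tending to one, and both $\sigma^2$ and $\|B\|$ tend to $1$.

The vector subtracted when centering the features has squared norm $\mathbf 1^\top K_0\mathbf 1/n^2=O_{\mathbb P}(1/n)$. Moreover, $\Psi\psi(z)=\Pi(k_0(z)-K_0\mathbf 1/n)$. It follows that $\mathbb E_z\|\Psi\psi(z)\|^2$, $\mathbb E_z\|a(z)\|^2$ and $\|\mathbb E_z\psi\psi^\top\|$ are all $O_{\mathbb P}(1/n)$.

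Therefore $\|\Omega\|=O_{\mathbb P}(1/n)$ and $\tau(\cdot)\to\beta$ in $L^1(\xi)$, which gives (3). For $\beta=1$, Theorem 5.2 and Step 1 of its proof show that $\mathcal W_1(\hat u_\sharp\xi,(h_{\hat\theta})_\sharp\nu)\to0$. Applying the uniformly Lipschitz map $g_{\hat\theta}$ gives the last assertion. ∎
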